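# Probably Approximately Global Robustness with an Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of certifying probably approximately global (PAG) robustness. A PAG certificate states that a confident prediction is non-robust with conditional probability below $\eta$. With probability $1-\delta$, it must be valid simultaneously for all radii and all confidence thresholds that retain at least a fraction $p$ of the data. The theorem of Blohm, Indri, Gärtner and Malhotra uses $\Theta\big(\frac1{\eta p}\ln\frac1{\eta p\delta}\big)$ samples and as many calls to a local robustness oracle. We obtain the same guarantee from
$$\Theta\Big(\frac1{\eta p}\ln\frac1{\eta\delta}\Big)\ \text{samples}\qquad\text{and}\qquad\Theta\Big(\frac{\ln(1/p)}{\eta}\ln\frac{\ln(1/p)}{\eta\delta}\Big)\ \text{oracle calls}.$$
The dependence of the oracle cost on $1/p$ thus falls from linear to nearly logarithmic. Both bounds are optimal among all adaptive certifiers. For fixed $\delta$ and $\eta\to0$, the optimal leading constant is $1$ in both, and we attain it. At the parameters of the original PGD experiments, 8,400 oracle calls replace 989,534.

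## 1 Introduction

We give a procedure that certifies the global robustness of a classifier while checking local robustness on only a small part of a random sample. The procedure reads the sample in order and checks a point only if its prediction confidence is among the $k$ highest seen so far. We prove a finite-sample guarantee for this rule and show that its cost is optimal.

Our starting point is the PAG robustness theorem of Blohm et al. (2025). It states that a radius $\rho$ and a confidence threshold $\kappa$ with no counterexample in a large sample have few counterexamples among all $\kappa$-confident inputs. Such a certificate consumes two resources:

- *Samples* from the data distribution. Evaluating the confidence of a sample takes one forward pass.
- *Oracle calls*. Each is a run of a formal verifier or an iterated attack, and these calls dominate the runtime.

Blohm et al. spend one oracle call on each sample. The sample must be large enough for the highest threshold, so every lower threshold receives far more checks than its guarantee requires.

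Our main result, Theorem 4.4, strengthens their theorem in three respects. It needs fewer samples, it needs oracle values for only about $k(1+\ln(s/k))$ of the $s$ sample points, and it can tolerate a prescribed number of counterexamples. It assumes no relation between confidence and robustness, and it allows ties in both. The proof replaces the $\epsilon$-net argument by a count of how often a failure can appear as the threshold moves. This count is accurate enough to give the optimal leading constants, as the lower bounds in Theorem 5.1 show.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the new guarantee, and Section 5 proves its optimality. Section 6 evaluates the bounds numerically, and Section 7 concludes. The remaining proofs are in Appendix A.

## 2 Related Work

Athavale et al. (2024) verify global robustness of confident predictions by formal methods, which limits the size of the network. Statistical methods (Webb et al., 2019; Baluta et al., 2021) scale further, but assess one specified property at a time. The closest work is that of Blohm et al. (2025), who use $\epsilon$-nets (Haussler & Welzl, 1987) to treat all radii and thresholds together. The problem, the quality space and the certification by absence of counterexamples are theirs. They prove no lower bound, and we know of no later improvement of their theorem.

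Error conditioned on confidence is also studied as *selective risk*. Finite-sample certificates are available for a selected threshold (Geifman & El-Yaniv, 2017), for finite grids (Angelopoulos et al., 2021; Yu & Liu, 2026), and through uniform confidence bands (Nguyen et al., 2024). These methods use a fully labeled iid sample. In our setting, they therefore make at least as many oracle calls as the sample lower bound of Section 5, which is linear in $1/p$.

Scores have been used before to save labels. Sabharwal & Sedghi (2017) approximate a whole precision curve with logarithmically many annotations, and Sabharwal & Xue (2018) give an adaptive method. Their guarantees concern one binary label and rely on monotonicity assumptions. Kang et al. (2020) use proxy scores to select one threshold under an oracle budget. Anthony & Salehzadeh Nobari (2026) determine, up to constants, the label cost of certifying one claim about missed items. Like them, we require a certifier to accept when there are no violations.

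Several of our tools are classical. The points we check form a bottom-$k$ *all-distances sketch* (Cohen, 1997; Cohen & Kaplan, 2007; see Cohen, 2013), with confidence in place of distance, and the size of this sketch is known. Bounding a union of events through successive differences goes back to Hunter (1976) and Worsley (1982). Our lower bounds use changes of measure, as is common for bandit problems (Mannor & Tsitsiklis, 2004). Our contributions are the simultaneous guarantee for this sketch over all radii and thresholds, and the matching lower bounds.

## 3 Preliminaries

This section recalls the guarantee that we improve and defines the cost of a certifier.

### 3.1 Basic Notation

Let $f$ be a classifier on an input space $\mathcal X$ with data distribution $\mathcal D$, and let $X\sim\mathcal D$. We access $f$ through two measurable functions: the confidence $\mathbf{conf}:\mathcal X\to\mathbb R$ and a robustness oracle $\mathbf{rob}:\mathcal X\to[0,\infty]$. The oracle may return the distance to the nearest adversarial example or any estimate of it. All guarantees are relative to the oracle.

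A sample is an iid sequence $N=(X_1,\dots,X_s)$. Sample points are always counted with multiplicity.

### 3.2 Robustness

A point $\mathbf x$ is a *counterexample* to $(\rho,\kappa)$ if $\mathbf{rob}(\mathbf x)<\rho$ and $\mathbf{conf}(\mathbf x)\ge\kappa$. The *coverage* and the *violation probability* are
$$\pi(\kappa)=\Pr(\mathbf{conf}(X)\ge\kappa),\qquad v(\rho,\kappa)=\Pr\big(\mathbf{rob}(X)<\rho\mid\mathbf{conf}(X)\ge\kappa\big),$$
with $v=0$ when $\pi=0$.

Theorem 4.4 of Blohm et al. (2025) has parameters $\epsilon,p_{\min},\delta$ and requires
$$s\ge\frac{2}{\epsilon\ln2}\Big(\ln\frac2\delta+2\ln(2s)-\ln\big(1-e^{-s\epsilon/8}\big)\Big).\tag{1}$$
Its largest threshold is a sample confidence with more than $sp_{\min}$ sample points ranked above it. The conclusion is that, with probability at least $1-\delta$, every pair up to this threshold with no counterexample in $N$ has $v(\rho,\kappa)<\epsilon/p_{\min}$. Throughout, we write
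$$p=p_{\min},\qquad\eta=\epsilon/p_{\min},\qquad\ell=\ln(1/p).$$

To discuss optimality, we must exclude procedures that certify nothing.

**Definition 3.1 (Certifier).** A *certifier with budgets $(s,Q)$* is a randomized algorithm that draws $s$ iid points from $\mathcal D$, evaluates $\mathbf{conf}$ freely, and calls $\mathbf{rob}$ at most $Q$ times, adaptively and at arbitrary points. It outputs a set $\mathcal C$ of pairs. It is *$(\eta,p,\delta)$-correct* if, for all $\mathcal D$, $\mathbf{conf}$ and $\mathbf{rob}$, the following both hold with probability at least $1-\delta$:

- *Soundness:* every pair in $\mathcal C$ has $v(\rho,\kappa)<\eta$.
- *Completeness:* $\mathcal C$ contains every pair with $v(\rho,\kappa)=0$ and $\pi(\kappa)\ge p$.

### 3.3 Probabilistic Tools

Let $Y$ be a sum of independent Bernoulli variables with mean $\nu$. The Chernoff and Bernstein inequalities (Boucheron et al., 2013, Chapter 2) give, for $a>0$,
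$$\Pr\big(Y<\nu-\sqrt{2\nu a}\big)\le e^{-a},\qquad\Pr\big(Y>\nu+\sqrt{2\nu a}+a\big)\le e^{-a}.\tag{2}$$

For a fixed integer $c\ge0$, put
$$B_n(x)=\Pr(\mathrm{Bin}(n,x)\le c),\qquad b_n(x)=\Pr(\mathrm{Bin}(n,x)=c).$$
For $n>c$, we have
$$B_n'(x)=-n\,b_{n-1}(x),\qquad B_{n-1}(x)-B_n(x)=x\,b_{n-1}(x),\qquad|b_{n-1}(x)-b_{n-1}(y)|\le n|x-y|.\tag{3}$$
These follow by differentiating, by conditioning on the first $n-1$ trials, and by coupling the trials, respectively.

## 4 PAG Robustness from Records

In this section, we prove the improved guarantee. We first specify which points are sent to the oracle.

**Definition 4.1 (Records).** The point $X_i$ is a *$k$-record* if fewer than $k$ indices $j<i$ satisfy $\mathbf{conf}(X_j)\ge\mathbf{conf}(X_i)$. Let $N_k$ be the set of $k$-records. Let $S(\kappa)$ consist of the first $k$ sample points with confidence at least $\kappa$, or of all such points if there are fewer than $k$.

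Every point of $S(\kappa)$ has fewer than $k$ predecessors with confidence at least $\kappa$. Hence
$$S(\kappa)\subseteq N_k\quad\text{for every }\kappa.$$
The records thus contain a conditional sample for every threshold. It remains to show that there are few records, and that these overlapping samples are all reliable at once.

### 4.1 Ranks in the Quality Space

Blohm et al. represent a point by its robustness and confidence in a two-dimensional *quality space*. For the analysis, we pass to ranks in this space. Let $X'$ be an independent copy of $X$, and let $\xi,\zeta$ be independent uniform variables on $[0,1]$. Define
$$\begin{aligned}
U&=\Pr\big(\mathbf{conf}(X')>\mathbf{conf}(X)\mid X\big)+\xi\Pr\big(\mathbf{conf}(X')=\mathbf{conf}(X)\mid X\big),\\
V&=\Pr\big(\mathbf{rob}(X')<\mathbf{rob}(X)\mid X\big)+\zeta\Pr\big(\mathbf{rob}(X')=\mathbf{rob}(X)\mid X\big).
\end{aligned}$$
These are distributional transforms, so each is uniform on $[0,1]$ (Rüschendorf, 2009). Let $\mu$ be their joint law, and put $\phi(\rho)=\Pr(\mathbf{rob}(X)<\rho)$. Almost surely, for all $\kappa$ and $\rho$,
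$$\mathbf{conf}(X)\ge\kappa\iff U\le\pi(\kappa),\qquad\quad V<\phi(\rho)\implies\mathbf{rob}(X)<\rho.\tag{4}$$

Indeed, $\mathbf{conf}(X)\ge\kappa$ gives $U\le\pi(\kappa)$, and $\mathbf{rob}(X)\ge\rho$ gives $V\ge\phi(\rho)$. If $\mathbf{conf}(X)<\kappa$, a rational $\kappa'$ strictly between the two satisfies $U\ge\pi(\kappa')\ge\pi(\kappa)$. Almost surely $U\ne\pi(\kappa')$ for all rational $\kappa'$, so $U>\pi(\kappa)$.

For fixed $\rho$, the two events in the second part of (4) both have probability $\phi(\rho)$, so they agree almost surely. Therefore
$$\pi(\kappa)\,v(\rho,\kappa)=\mu\big([0,\pi(\kappa)]\times[0,\phi(\rho))\big).\tag{5}$$

Fix $\eta\in(0,1)$. For $t\in(0,1]$, the function $y\mapsto\mu([0,t]\times[0,y))$ is continuous and grows from $0$ to $t$. Let $r^\eta(t)$ be the least $y$ at which it equals $\eta t$. The *critical range* at coverage $t$ is
$$A^\eta_t=[0,t]\times[0,r^\eta(t)),\qquad\mu(A_t^\eta)=\eta t.$$
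We omit the superscript when it is clear. The boundary $r(t)$ need not be monotone or continuous, but the ranges change slowly in measure.

**Lemma 4.2.** For $0<u<t\le1$, we have $\mu(A_t\setminus A_u)\le t-u$.

*Proof.* If $r(t)\le r(u)$, then $A_t\setminus A_u\subseteq(u,t]\times[0,1]$, which has mass $t-u$. Otherwise $A_u\subseteq A_t$, and the difference has mass $\eta(t-u)$. ∎

We give each $X_i$ ranks $(U_i,V_i)$, using independent $\xi_i,\zeta_i$, and identify the point with its ranks. Let $n_t$ be the number of sample points with $U_i\le t$. Let $S_t$ consist of the first $\min(k,n_t)$ of them. By (4), almost surely $S(\kappa)=S_{\pi(\kappa)}$ for all $\kappa$.

### 4.2 Bounding the Number of Oracle Calls

The next lemma is the standard count of records (compare Cohen, 2013, Lemma 2.2). Let $\widetilde N_k$ consist of the points $X_i$ for which fewer than $k$ indices $j<i$ satisfy $U_j\le U_i$.

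**Lemma 4.3.** Let $1\le k\le s$ and $\nu_k=k(1+\ln(s/k))$. Almost surely $N_k\subseteq\widetilde N_k$. Moreover, $\mathbb E|\widetilde N_k|\le\nu_k$, and for $a>0$,
$$\Pr\big(|\widetilde N_k|>\nu_k+\sqrt{2\nu_ka}+a\big)\le e^{-a}.$$

*Proof.* If $U_j\le U_i$, then $U_j\le\pi(\mathbf{conf}(X_i))$, and (4) gives $\mathbf{conf}(X_j)\ge\mathbf{conf}(X_i)$. This proves the inclusion.

The rank of $U_i$ among $U_1,\dots,U_i$ is uniform on $\{1,\dots,i\}$, and these ranks are independent (Rényi, 1962). Thus $|\widetilde N_k|$ is a sum of independent Bernoulli variables with means $\min(1,k/i)$. These means sum to at most $\nu_k$, and (2) applies. ∎

### 4.3 PAG Robustness

We can now state the main result.

**Theorem 4.4 (PAG robustness from records).** Let $\mathcal D$, $\mathbf{conf}$ and $\mathbf{rob}$ be arbitrary. Let $0<\eta<1$, and let $0\le c<m\le k\le s$ be integers. Draw an iid sample $N$ of size $s$, and let $\kappa_{\max}$ be its $m$-th largest confidence. Put
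$$\Delta(\eta)=\frac{B_{m-1}(\eta)}{\eta}+k\ln\Big(\frac sk\Big)\,b_{k-1}(\eta).$$
With probability at least $1-\Delta(\eta)$, for all $\rho$ and all $\kappa\le\kappa_{\max}$,
$$S(\kappa)\text{ contains at most }c\text{ counterexamples to }(\rho,\kappa)\implies v(\rho,\kappa)<\eta.$$
In particular, taking $c=0$, every such pair with no counterexample in $N_k$ has $v(\rho,\kappa)<\eta$, except with probability at most
$$\frac{(1-\eta)^{m-1}}{\eta}+k\ln\Big(\frac sk\Big)(1-\eta)^{k-1}.\tag{6}$$

The case $k=s$, $c=0$ already improves the theorem of Blohm et al. Their threshold has $m-1>sp$, so (6) is at most $e^{-s\epsilon}/\eta$. For $\epsilon<p_{\min}$, their conclusion therefore holds with (1) replaced by
$$s\ge\frac1\epsilon\ln\frac{p_{\min}}{\epsilon\delta}.$$
The larger gain comes from choosing $k$ much smaller than $s$.

The proof uses the events
$$F^\eta_t=\big\{n_t\ge m\ \text{ and }\ |S_t\cap A^\eta_t|\le c\big\}.$$
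We first bound their union over a grid. The bound stays finite as the grid is refined.

**Lemma 4.5.** For every $\eta\in(0,1)$,
$$\limsup_{L\to\infty}\ \Pr\Big(\bigcup_{i=1}^LF^\eta_{i/L}\Big)\le\Delta(\eta).$$

*Proof.* By considering the last index at which the event occurs, we get
$$\Pr\Big(\bigcup_{i=1}^LF_{i/L}\Big)\le\Pr(F_1)+\sum_{i=2}^L\Pr\big(F_{(i-1)/L}\setminus F_{i/L}\big),\qquad\Pr(F_1)=B_k(\eta).\tag{7}$$

Fix $i\ge2$, and put $u=(i-1)/L$ and $t=i/L$. On $F_u\setminus F_t$ we have $n_t\ge n_u\ge m$, and hence $|S_t\cap A_t|>c$. Every point of $S_t$ with $U\le u$ belongs to $S_u$, so $|S_t\cap A_u|\le|S_u\cap A_u|\le c$. Thus $F_u\setminus F_t$ implies $n_t\ge m$ and
$$|S_t\cap A_u|\le c<|S_t\cap(A_u\cup A_t)|.\tag{8}$$

Condition on the set of indices with $U\le t$, and suppose that it has size $j\ge m$. Then $S_t$ is an iid sample of size $k_j=\min(k,j)$ from $\mu(\cdot\mid U\le t)$. Under this law, the sets $A_u$ and $A_u\cup A_t$ have masses
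$$\alpha=\mu(A_u)/t,\qquad\beta=\mu(A_u\cup A_t)/t.$$
We have $\alpha\le\eta\le\beta$, and Lemma 4.2 gives $\beta-\alpha\le(t-u)/t=1/i$. By (3), the conditional probability of (8) is
$$B_{k_j}(\alpha)-B_{k_j}(\beta)=k_j\int_\alpha^\beta b_{k_j-1}(x)\,dx\le\frac{k_j\,b_{k_j-1}(\eta)}{i}+\frac{k^2}{i^2}.$$
The sum in (7) is therefore at most
$$\sum_{j=m}^sk_j\,b_{k_j-1}(\eta)\sum_{i=2}^L\frac{\Pr(n_{i/L}=j)}{i}\;+\;k^2\sum_{i=2}^L\frac{\Pr(n_{i/L}\ge1)}{i^2}.$$

Since $\Pr(n_{i/L}\ge1)\le si/L$, the last term is at most $k^2s(\ln L)/L$, which tends to zero. The inner sum in the first term is a Riemann sum, and
$$\sum_{i=2}^L\frac{\Pr(n_{i/L}=j)}{i}\longrightarrow\int_0^1\binom sjt^{j-1}(1-t)^{s-j}\,dt=\frac1j.$$
Hence the upper limit of (7) is at most
$$B_k(\eta)+\sum_{j=m}^kb_{j-1}(\eta)+k\,b_{k-1}(\eta)\sum_{j=k+1}^s\frac1j.$$
By (3), the middle sum equals $(B_{m-1}(\eta)-B_k(\eta))/\eta$. The first two terms thus total at most $B_{m-1}(\eta)/\eta$. The harmonic sum is at most $\ln(s/k)$. ∎

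*Proof of Theorem 4.4.* We work on the almost sure event that (4) holds for all sample points. Suppose that the implication fails for some pair with $\kappa\le\kappa_{\max}$, and put $t=\pi(\kappa)$. Then $v(\rho,\kappa)\ge\eta$, so $t>0$, and (4) gives $n_t\ge m$. By (5), $\phi(\rho)\ge r^\eta(t)$. By (4), every sample point in $A_t^\eta$ is then a counterexample. So $F_t^\eta$ occurs.

Fix $\eta'\in(0,\eta)$ and put $t_L=\lceil tL\rceil/L$. For all large $L$, no $U_i$ lies in $(t,t_L]$, and $\eta't_L\le\eta t$. The first property gives $S_{t_L}=S_t$ and $n_{t_L}=n_t$. The second gives
$$\mu\big([0,t_L]\times[0,r^\eta(t))\big)\ge\eta t\ge\eta't_L,$$
so $r^{\eta'}(t_L)\le r^\eta(t)$. Consequently $S_{t_L}\cap A^{\eta'}_{t_L}\subseteq S_t\cap A^\eta_t$, and $F^{\eta'}_{t_L}$ occurs.

Every failure therefore lies in the event $\liminf_L\bigcup_{i\le L}F^{\eta'}_{i/L}$. By Fatou's lemma and Lemma 4.5, this event has probability at most $\Delta(\eta')$. Letting $\eta'\uparrow\eta$ proves the main claim. The last claim follows from $S(\kappa)\subseteq N_k$. ∎

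### 4.4 The Certifier

The *record certifier* has parameters $m\le k\le s$ and $Q$. It draws $N$ and computes $N_k$ and $\kappa_{\max}$ from the confidences. If $|N_k|>Q$, it outputs the empty set. Otherwise it calls the oracle on $N_k$ and outputs all pairs with $\kappa\le\kappa_{\max}$ and
$$\rho\le M_k(\kappa):=\min\{\mathbf{rob}(\mathbf x):\mathbf x\in N_k,\ \mathbf{conf}(\mathbf x)\ge\kappa\}.$$
Blohm et al. take this minimum over all of $N$. On the same sample, our certified radii are therefore at least as large as theirs.

From now on, assume $0<\eta,\delta\le\frac14$ and $0<p\le\frac12$. Define
$$s_0=\frac1{\eta p}\ln\frac1{\eta\delta},\qquad Q_0=\frac\ell\eta\ln\frac\ell{\eta\delta}.$$

**Corollary 4.6.** Put $a=\ln(4/\delta)$. The record certifier is $(\eta,p,\delta)$-correct if
$$\begin{aligned}
(1-\eta)^{m-1}&\le\eta\delta/4,&\qquad sp&\ge m+\sqrt{2ma}+2a,\\
k\ln(s/k)(1-\eta)^{k-1}&\le\delta/4,&Q&\ge\nu_k+\sqrt{2\nu_ka}+a.
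\end{aligned}\tag{9}$$
These conditions can be met with $s=O(s_0)$ and $Q=O(Q_0)$, with absolute constants. As $\eta\to0$, the same choice satisfies, uniformly in $p$ and $\delta$,
$$s\le(1+o(1))\,s_0,\qquad Q\le(1+o(1))(1+1/\ell)\,Q_0.$$

*Proof.* See Appendix A.1. ∎

## 5 Lower Bounds on the Cost of Certification

We now compare these costs with those of arbitrary certifiers. Let $s^*$ be the least sample budget of an $(\eta,p,\delta)$-correct certifier whose oracle budget is unrestricted. Let $Q^*$ be the least oracle budget of one whose sample budget is unrestricted.

**Theorem 5.1 (Optimal cost).**

1. With absolute constants, $s^*=\Theta(s_0)$ and $Q^*=\Theta(Q_0)$.
2. As $\eta\to0$, uniformly in $p$ and $\delta$,
$$s^*=(1+o(1))\,s_0,\qquad(1-o(1))\,Q_0\le Q^*\le(1+o(1))(1+1/\ell)\,Q_0.$$
3. If $\eta\to0$ and either $p\to0$ or $\ln(1/\delta)=o(\ln(1/\eta))$, then $Q^*=(1+o(1))\,Q_0$. This includes every fixed $\delta$.

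In each part, a single certifier attains both upper bounds.

The lower bounds come from two explicit propositions. Both use fixed sequences of confidences $\kappa_0>\kappa_1>\cdots$ in $(\frac12,1)$ and radii $\rho_0>\rho_1>\cdots$ in $(0,1)$. Write $[J]=\{1,\dots,J\}$. For the output $\mathcal C$ of a certifier, put
$$\widehat H=\{i\in[J]:(\rho_i,\kappa_i)\notin\mathcal C\}.$$

### 5.1 Oracle Calls

We hide violations in some of $J$ narrow confidence bands. A correct certifier must find exactly the affected bands.

**Proposition 5.2.** Let $\eta<\theta<1$, $w=\eta/\theta$ and $J=\big\lfloor\ell/\ln\frac1{1-w}\big\rfloor$. For every integer $1\le h\le J$,
$$Q^*\ge\frac{J-h+1}{\ln\frac1{1-\theta}}\,\ln\frac{h(1-\delta)}{\delta}.$$
This holds even if the certifier knows $\mathcal D$ and $\mathbf{conf}$.

*Proof.* Put $t_i=p(1-w)^{-i}\le1$ for $0\le i\le J$. The input space consists of finite blocks $W_0,\dots,W_{J+1}$, and the points of $W_i$ have confidence $\kappa_i$. The blocks $W_0$ and $W_{J+1}$ are single points of masses $p$ and $1-t_J$. For $i\in[J]$, the block $W_i$ has $L$ equally likely points of total mass $t_i-t_{i-1}=wt_i$. Thus $\pi(\kappa_i)=t_i\ge p$.

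Some points will be marked. A point of $W_i$ has radius $\rho_{i+1}$ if it is marked, and radius $\rho_i$ otherwise. The counterexamples to $(\rho_i,\kappa_i)$ are exactly the marked points of $W_i$. So $v(\rho_i,\kappa_i)$ equals $w$ times the marked fraction of $W_i$.

Fix $\theta'\in(\theta,1)$. Given $H\subseteq[J]$, mark each point of $\bigcup_{i\in H}W_i$ independently with probability $\theta'$, and mark nothing else. Run a correct certifier with oracle budget $Q$, and let $P_H$ denote the resulting law. By Hoeffding's inequality, all blocks indexed by $H$ have marked fraction at least $\theta$, except with probability at most $Je^{-2L(\theta'-\theta)^2}$. When they do, $v(\rho_i,\kappa_i)\ge\eta$ for $i\in H$, and $v(\rho_i,\kappa_i)=0$ for the other $i\in[J]$. Correctness gives
$$P_H(\widehat H=H)\ge1-\delta',\qquad\delta'=\delta+Je^{-2L(\theta'-\theta)^2}.\tag{10}$$

Let $T_i$ be the number of distinct points queried in $W_i$. For $G\subseteq[J]$ and $i\in[J]\setminus G$, couple the runs under $P_G$ and $P_{G\cup\{i\}}$ by using the same sample, internal randomness and marks outside $W_i$. The runs coincide if none of the $T_i$ points queried in the first run is marked in the second instance. Those marks are independent of the first run. Hence
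$$P_{G\cup\{i\}}(\widehat H=G)\ge\mathbb E_G\big[\mathbf 1\{\widehat H=G\}(1-\theta')^{T_i}\big].\tag{11}$$

If $|G|=h-1$, convexity and $\sum_iT_i\le Q$ give
$$\sum_{i\in[J]\setminus G}(1-\theta')^{T_i}\ge(J-h+1)(1-\theta')^{Q/(J-h+1)}.\tag{12}$$

For fixed $H$, the events $\{\widehat H=H\setminus\{i\}\}$ with $i\in H$ are disjoint, and each implies $\widehat H\ne H$. Combining (10)–(12), we obtain
$$\begin{aligned}
\binom Jh\delta'&\ge\sum_{|H|=h}\ \sum_{i\in H}P_H(\widehat H=H\setminus\{i\})=\sum_{|G|=h-1}\ \sum_{i\in[J]\setminus G}P_{G\cup\{i\}}(\widehat H=G)\\
&\ge\binom J{h-1}(1-\delta')(J-h+1)(1-\theta')^{Q/(J-h+1)}.
\end{aligned}$$
Since $\binom J{h-1}(J-h+1)=h\binom Jh$, this says that $\delta'\ge h(1-\delta')(1-\theta')^{Q/(J-h+1)}$. Let $L\to\infty$, then let $\theta'\downarrow\theta$, and take logarithms. ∎

### 5.2 Samples

For the sample bound, the classifier is fixed and only the distribution varies.

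**Proposition 5.3.** For every integer $1\le J\le1/(2\eta)$,
$$s^*\ge\Big(\frac{1-J\eta}{\eta p}-1\Big)\ln\frac{J(1-\delta)}{\delta}.$$
This holds even if the certifier knows $\mathbf{conf}$ and $\mathbf{rob}$.

*Proof.* Take points $\mathbf x_0,\dots,\mathbf x_{J+1}$, where $\mathbf x_i$ has confidence $\kappa_i$ and radius $\rho_{i+1}$. The only counterexample to $(\rho_i,\kappa_i)$ is $\mathbf x_i$.

Put $w=\eta p/(1-J\eta)$, so that $p+Jw=p/(1-J\eta)\le1$. Let $\mathcal D$ give mass $p$ to $\mathbf x_0$, mass $w$ to each of $\mathbf x_1,\dots,\mathbf x_J$, and the remaining mass to $\mathbf x_{J+1}$. Then $v(\rho_i,\kappa_i)\ge w/(p+Jw)=\eta$ for all $i\in[J]$. A correct certifier therefore has $\widehat H=[J]$ with probability at least $1-\delta$.

Let $\mathcal D_i$ be $\mathcal D$ conditioned on $X\ne\mathbf x_i$. Under $\mathcal D_i$, the $i$-th pair has violation probability zero and coverage at least $p$. The other $J-1$ pairs still have violation probability at least $\eta$. So $\widehat H=[J]\setminus\{i\}$ with probability at least $1-\delta$.

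A sample from $\mathcal D$ avoids $\mathbf x_i$ with probability $(1-w)^s$, and conditionally on this it is an iid sample from $\mathcal D_i$. Under $\mathcal D$, each of the $J$ disjoint errors $\widehat H=[J]\setminus\{i\}$ thus has probability at least $(1-w)^s(1-\delta)$. Hence $\delta\ge J(1-w)^s(1-\delta)$. The claim follows from $\ln\frac1{1-w}\le\frac w{1-w}$. ∎

**Remark 5.4.** Both constructions can be realized with an exact oracle for a binary classifier on $\mathbb R$. Place the $j$-th point at $4j$, and let $r_j<1$ be its intended radius. On the cell $[4j-2,4j+2)$, keep the confidence constant and predict the second class exactly when $r_j\le|x-4j|\le\frac32$. The distance to the other class is $r_j$ at the center. Elsewhere in the cell it is determined by $r_j$, so queries outside the support give no advantage.

*Proof of Theorem 5.1.* Corollary 4.6 gives the upper bounds in parts 1 and 2, and in part 3 when $p\to0$. Appendix A.2 gives the remaining upper bound.

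For the lower bounds in part 1, take $J=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$ in Proposition 5.3. The prefactor is at least $3/(8\eta p)$, and the argument of the logarithm is at least $3/(16\eta\delta)\ge3$. Hence $s^*=\Omega(s_0)$.

In Proposition 5.2, take $\theta=\frac12$ and $h=\lceil J/2\rceil$. Since $\ln\frac1{1-2\eta}\le\min(\ln2,4\eta)$, we have $J\ge\max(1,\ell/(8\eta))$. The prefactor is $\Omega(\ell/\eta)$, and the argument of the logarithm is at least $\max(3,\,3\ell/(64\eta\delta))$. Hence $Q^*=\Omega(Q_0)$.

For the lower bounds in parts 2 and 3, put $\gamma=1/\ln(1/\eta)$. Proposition 5.3 with $J=\lfloor\gamma/\eta\rfloor$ gives
$$s^*\ge\frac{1-\gamma-\eta}{\eta p}\Big(\ln\frac1{\eta\delta}-\ln\ln\frac1\eta-O(1)\Big)=(1-o(1))\,s_0.$$
In Proposition 5.2, take $\theta=\gamma$ and $h=\lceil\gamma J\rceil$. Then $J=(1-o(1))\gamma\ell/\eta$ and $\ln\frac1{1-\theta}=(1+o(1))\gamma$, so
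$$Q^*\ge(1-o(1))\frac\ell\eta\Big(\ln\frac\ell{\eta\delta}-2\ln\ln\frac1\eta-O(1)\Big)=(1-o(1))\,Q_0.$$
These estimates are uniform because $\ell\ge\ln2$ and $\delta\le\frac14$. ∎

## 6 Numerical Comparison

We evaluate the bounds at the two main parameter settings of Blohm et al. (2025), both with $\delta=0.01$. The entries are computed from the formulas and hold for every classifier. We have run no new experiments.

| Setting | Resource | Blohm et al. | Record certifier | Lower bound |
|---|---|---:|---:|---:|
| PGD, $\eta=p=0.01$ | Oracle calls | 989,534 | **8,400** | 2,400 |
| | Samples | 989,534 | **120,000** | 62,000 |
| LiRPA, $\eta=p=0.05$ | Oracle calls | 31,635 | **1,110** | 220 |
| | Samples | 31,635 | **4,800** | 1,900 |

The budgets of the record certifier satisfy (9) with $(m,k)=(1061,1500)$ and $(181,250)$, respectively. The lower bounds are rounded down. They use $(\theta,h)=(0.2,11)$ and $(0.25,2)$ in Proposition 5.2, and $J=12$ and $J=3$ in Proposition 5.3.

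In the PGD setting, the number of oracle calls falls by a factor of more than 117. No correct certifier can reduce it by more than a further factor of 3.5.

## 7 Conclusion

Checking only the confidence records of a sample suffices for PAG robustness at all radii and thresholds. The resulting sample and oracle costs are optimal up to absolute constants. For fixed $\delta$ and $\eta\to0$, we have also determined both leading constants.

Two limits remain. When $p$ is constant and $\delta$ is polynomially small in $\eta$ or smaller, our oracle bounds differ by a factor of $1+1/\ell$. Also, the $\epsilon$-net of Blohm et al. bounds the *joint* probability of a counterexample by $\eta p$ at every threshold, which they use in their Proposition 5.1. Records give the joint bound $\eta\,\pi(\kappa)$. This is what the conditional guarantee requires, but it is weaker at low thresholds.

## A Proofs

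### A.1 Proof of Corollary 4.6

**Correctness.** We exclude three events of total probability at most $\delta$.

1. The conclusion of Theorem 4.4 with $c=0$ fails. By (6) and (9), this has probability at most $\delta/2$.
2. $|\widetilde N_k|>Q$. By Lemma 4.3, this has probability at most $\delta/4$.
3. $n_p<m$. The inequality $\nu-\sqrt{2\nu a}\ge m$ holds for all $\nu\ge m+a+\sqrt{a^2+2ma}$, and hence for $\nu=sp$. Since $n_p\sim\mathrm{Bin}(s,p)$, (2) bounds this probability by $\delta/4$.

Outside these events, the certifier stays within its budget and is sound. By (4), every $\kappa$ with $\pi(\kappa)\ge p$ also satisfies $\kappa\le\kappa_{\max}$.

For completeness, it remains to show that almost surely no sample point is a counterexample to any pair with $v=0$. A counterexample to such a pair $(\rho,\kappa)$ is also a counterexample to $(\rho',\kappa)$ for some rational $\rho'<\rho$, and this pair also has $v=0$. For fixed $\rho'$, the counterexample sets are nested in $\kappa$. The union of those with probability zero is therefore the union of countably many of them. Taking the union over rational $\rho'$ gives a null set, as required.

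**Choice of parameters.** Take
$$m=1+\Big\lceil\frac1\eta\ln\frac4{\eta\delta}\Big\rceil,\qquad s=\Big\lceil\frac{m+\sqrt{2ma}+2a}{p}\Big\rceil.$$
Let $k$ be the least integer in $[m,s]$ that satisfies its condition in (9). It exists because $k=s$ qualifies. Let $Q$ be the least integer allowed by (9).

Since $1\le a\le\eta m$ and $\eta\le\frac14$, we have $s\le(1+3\sqrt\eta)\,m/p$. This proves the claims about $s$. It also gives $\ln(s/m)\le\ell+3\sqrt\eta\le\ell+2$.

Put
$$y=\ln\frac{4(\ell+2)}{\eta\delta}>4,\qquad k'=1+\Big\lceil\frac{y+\ln(2y)}\eta\Big\rceil\ge m.$$
Then $\eta k'\le y+\ln(2y)+\frac12\le2y$. If $k'\le s$, we get
$$k'\ln(s/k')(1-\eta)^{k'-1}\le\frac{2y}\eta\,(\ell+2)\,\frac{e^{-y}}{2y}=\frac\delta4,$$
so $k\le k'$. If $k'>s$, then $k\le k'$ holds trivially.

Finally, $1\le a\le\eta\nu_k$ gives
$$Q\le(1+3\sqrt\eta)\,\nu_k\le(1+3\sqrt\eta)\,(1+\ell+3\sqrt\eta)\,\frac{y+\ln(2y)+\frac12}{\eta}.$$
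Because $\ell\ge\ln2$, we have $y=\ln\frac\ell{\eta\delta}+O(1)$. Both claims about $Q$ follow. ∎

### A.2 The Upper Bound in Part 3 of Theorem 5.1

The factor $1+1/\ell$ arises from checking all of the $m$ most confident points. Here we check only a few of them.

Put $\lambda=\ln(1/\eta)$, and suppose that $\eta\to0$ and $\ln(1/\delta)=o(\lambda)$. By passing to subsequences, we may assume that $\ell$ is bounded, since Corollary 4.6 covers $\ell\to\infty$. Then $Q_0\sim\ell\lambda/\eta$. All statements below are for sufficiently small $\eta$.

**Construction.** Put $a=\ln(8/\delta)$ and $\gamma=\sqrt{a/\lambda}$, so that $\gamma\to0$. Split $\eta$ into $\eta_0=\gamma\eta$ and $\eta_1=(1-\gamma)\eta$. Let $m,k,s,Q_1$ be the parameters chosen in Appendix A.1 for $(\eta_1,p,\delta/2)$. Then
$$m\sim\lambda/\eta,\qquad s\sim s_0=\Theta(\lambda/\eta),\qquad Q_1\le(1+o(1))(1+\ell)\lambda/\eta.$$
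Define
$$p'=(1-\gamma)\frac ms,\qquad m'=\lfloor(1-2\gamma)m\rfloor,\qquad k_0=\lceil a/\eta_0\rceil.$$
We have $k_0\sim\gamma\lambda/\eta=o(m)$, and in particular $k_0\le m'$.

The certifier draws the variables $\xi_i$ itself. It can then sort the $U_i$ without knowing $\mathcal D$: almost surely their order is that of decreasing confidence, with ties resolved by increasing $\xi_i$. Let $T$ be the set of the $m'$ points with the smallest $U_i$. The certifier calls the oracle on
$$N'=(\widetilde N_k\setminus T)\cup\widetilde N_{k_0}.$$
It outputs all pairs with $\kappa\le\kappa_{\max}$ that have no counterexample in $N'$. However, it makes no calls and outputs the empty set if $|N'|$ exceeds
$$Q=Q_1-m'+Q_2,\qquad Q_2=\big\lceil\nu_{k_0}+\sqrt{2\nu_{k_0}a}+a\big\rceil.$$
Since $k_0=o(s)$, we have $\nu_{k_0}=o(s)$ and $Q_2=o(\lambda/\eta)$. Therefore $Q\le(1+o(1))\,\ell\lambda/\eta$.

**Failure events.** On the enlarged input space of pairs $(\mathbf x,\xi)$, define $\mathbf{rob}'=\infty$ where $U\le p'$, and $\mathbf{rob}'=\mathbf{rob}$ elsewhere. This oracle is used only in the analysis. We exclude the following events.

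1. The three events of Appendix A.1, for $\mathbf{rob}'$ and the parameters $(\eta_1,p,\delta/2)$. Their total probability is at most $\delta/2$.
2. $|\widetilde N_{k_0}|>Q_2$. By Lemma 4.3, this has probability at most $\delta/8$.
3. $n_{p'}\notin[m',m)$. This requires a deviation of at least $\gamma m$ from the mean $(1-\gamma)m$. Since $\gamma^2m\sim a/\eta$, we have $\gamma m>\sqrt{4ma}+2a$. By (2) with $2a$ in place of $a$, the probability is at most $2e^{-2a}\le\delta/8$.
4. $n_{p'}\ge k_0$, and the first $k_0$ points with $U_i\le p'$ all miss $A^{\eta_0}_{p'}$. Conditionally on the set of indices with $U_i\le p'$, these points are iid from $\mu(\cdot\mid U\le p')$. The probability is thus at most $(1-\eta_0)^{k_0}\le\delta/8$.

The total probability is less than $\delta$. Assume that none of these events occurs.

**Completeness.** Since $m'\le k$, we have $T\subseteq\widetilde N_k$. Hence $|N'|\le Q_1-m'+Q_2=Q$, and completeness follows as in Appendix A.1.

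**Soundness.** Let $(\rho,\kappa)$ be an output pair. Since $n_{p'}\ge m'$, all points of $T$ have $\mathbf{rob}'=\infty$. So $N_k$ contains no counterexample with respect to $\mathbf{rob}'$, and Theorem 4.4 gives
$$\Pr\big(\mathbf{rob}(X)<\rho,\ \mathbf{conf}(X)\ge\kappa,\ U>p'\big)<\eta_1\pi(\kappa).\tag{13}$$

Since $n_{p'}<m\le n_{\pi(\kappa)}$, we have $\pi(\kappa)>p'$. The first $k_0$ points with $U_i\le p'$ are therefore $\kappa$-confident. They all belong to $\widetilde N_{k_0}$, and one of them lies in $A^{\eta_0}_{p'}$. That point was checked and is not a counterexample. By (4), its rank $V$ satisfies $\phi(\rho)\le V<r^{\eta_0}(p')$. The minimality of $r^{\eta_0}(p')$ now gives
$$\Pr\big(\mathbf{rob}(X)<\rho,\ U\le p'\big)<\eta_0p'<\eta_0\pi(\kappa).\tag{14}$$
Adding (13) and (14) and dividing by $\pi(\kappa)$ yields $v(\rho,\kappa)<\eta_0+\eta_1=\eta$. ∎
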